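\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\rightarrow}}

\title{On an elementary proof of the Maxwell-Boltzmann limit\\
for the transformed Vincze-statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferger has shown that the one-sided two-sample Smirnov statistic, standardized
by the index at which it is attained, has a Maxwell-Boltzmann limit. We give a
short proof without Brownian motion or convergence of processes. Feller's cyclic
lemma yields an exact identity, which reduces the theorem to the normal
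approximation of the hypergeometric distribution and a law of large numbers.
\end{abstract}

\noindent\textbf{Keywords:} two-sample problem, Vincze-statistic, cyclic shifts,
ladder indices, Maxwell-Boltzmann distribution

\smallskip
\noindent\textbf{MSC Classification:} 62E20, 62G10, 60C05.

\section{Introduction}
Let $F_n$ and $G_m$ be the empirical distribution functions of independent
observations $X_1,\ldots,X_n\sim F$ and $Y_1,\ldots,Y_m\sim G$, where $F$ and $G$
are continuous. Put $N:=n+m$ and write $Z_{(1)}<\cdots<Z_{(N)}$ for the ordered
pooled sample. The \emph{Vincze-statistic} consists of
\[
 D_{nm}:=\max_{1\le r\le N}\{F_n(Z_{(r)})-G_m(Z_{(r)})\}
\]
and the first index $R_{nm}\in\{1,\ldots,N\}$ at which this maximum occurs. Under
the hypothesis $H_0:F=G$, Vincze \cite{Vincze} obtains the exact and the limiting
law of this pair for $n=m$. Exact results for arbitrary sample sizes are due to
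Steck and Simmons \cite{Steck}; see also Saran and Sen \cite{Saran}. Ferger
\cite{Ferger25} bases a test of $H_0$ on
\[
 T_{nm}:=\frac{D_{nm}}{\sqrt{R_{nm}(N-R_{nm})}},
\]
read as $0$ if $R_{nm}=N$. His main result, Theorem 3 in \cite{Ferger25}, says
that under $H_0$, if $\min\{n,m\}\to\infty$ and $n/N\to\lambda\in(0,1)$, then
\begin{equation}\label{limit}
 \PP\big(\sqrt{nmN}\,T_{nm}\le x\big)\rightarrow
 K(x):=2\Phi(x)-2x\varphi(x)-1\quad\text{for all }x\ge0.
\end{equation}
Here $\Phi$ and $\varphi$ are the standard normal distribution function and
density. The limit is the \emph{Maxwell-Boltzmann} law, with density
$K'(x)=2x^2\varphi(x)$ on $(0,\infty)$. This note is concerned with (\ref{limit})
only, and not with the formula for exact $p$-values or the two-sided variant that
are also given in \cite{Ferger25}.

The proof in \cite{Ferger25} starts from the convergence of the two-sample
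empirical process to a Brownian bridge $B$ in the Skorokhod space. It then needs
measurability and continuity properties of the argmax-functional \cite{Ferger23},
the almost sure uniqueness of the maximizer $\tau$ of $B$, and the law of
$B(\tau)/\sqrt{\tau(1-\tau)}$, which is taken from \cite{Ferger18}. This last law
can also be read off from Vervaat's transformation \cite{Vervaat} and the
marginals of the Brownian excursion, but the other steps then remain.

Our argument requires none of these results, and it never computes the law of
$(R_{nm},D_{nm})$. Its source is a lemma of Feller \cite[Section XII.6]{Feller}.
Consider a real vector $u=(u_1,\ldots,u_r)$ with partial sums $s_0=0,s_1,\ldots,s_r$.
An index $j\ge1$ is a \emph{strict ladder index} if $s_j>s_i$ for all $0\le i<j$,
and a \emph{weak ladder index} if $s_j\ge s_i$ for all $0\le i<j$. Define
\[
 w(u):=\begin{cases}
 1/(\text{number of strict ladder indices of }u)&\text{if $r$ is a strict ladder index},\\
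 0&\text{otherwise},
 \end{cases}
\]
and define $w'(u)$ in the same way with weak ladder indices.

\begin{proposition}[\textbf{Feller}]\label{Feller}
If $s_r>0$, then the values of $w$ at the $r$ cyclic shifts of $u$, counted with
multiplicity, add up to $1$. The same holds for $w'$.
\end{proposition}

We cut the path of $F_n-G_m$ at its maximum, as is customary for the
Vincze-statistic, and apply Proposition \ref{Feller} to both pieces. After
weighting by a random variable $W\in[0,1]$, the law of $\sqrt{nmN}\,T_{nm}$ turns
out to be \emph{exactly} $(x^+)^2$ times a mixture of standardized hypergeometric
laws, where $x^+:=\max\{x,0\}$. Each piece contributes one factor $x$, which
explains the density $2x^2\varphi(x)$. The weight drops out in the limit by a law
of large numbers.

The closest methods that we know come from the theory of random walks conditioned
to stay positive. There Caravenna \cite{Caravenna} combines a combinatorial
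identity of Alili and Doney \cite{Alili} with limit theorems for the ladder
variables and obtains local limit theorems for a fixed step distribution. Working
with the weighted identity spares us such local estimates.

Section 2 contains the identity, and section 3 deduces (\ref{limit}) from it. The
appendix supplies the proof of Proposition \ref{Feller} and the law of large
numbers for $W$.

\section{Exact weighted null-distribution of $T_{nm}$}
From now on $H_0$ is assumed. Put
\[
 p:=n/N,\qquad q:=m/N,\qquad \sigma:=\sqrt{Npq},\qquad R:=R_{nm}.
\]
Let $e_i:=q$ if $Z_{(i)}$ belongs to the first sample and $e_i:=-p$ otherwise. Then
$(e_1,\ldots,e_N)$ is a uniformly random arrangement of $n$ steps $q$ and $m$ steps
$-p$. Its partial sums satisfy $S_0=S_N=0$ and
\[
 S_r=\sigma^2\{F_n(Z_{(r)})-G_m(Z_{(r)})\}=\#\{i\le r:e_i=q\}-rp,\qquad 1\le r\le N.
\]
So $S_r$ is a centered hypergeometric variable, and $M:=\max_rS_r=S_R=\sigma^2D_{nm}$.
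With
\[
 \xi_r:=\frac{S_r}{\sigma\sqrt{\frac rN(1-\frac rN)}}\quad(1\le r<N),\qquad \xi_N:=0,
\]
the statistic of interest becomes
\begin{equation}\label{rep}
 \sqrt{nmN}\,T_{nm}=\xi_R.
\end{equation}

Let $L$ be the number of strict ladder indices of the path $(S_j)_{0\le j\le N}$
and $L'$ the number of weak ladder indices of the reversed path
$(S_{N-j})_{0\le j\le N}$. Our weight is
\begin{equation}\label{weight}
 W:=\frac{M}{qL}\cdot\frac{M}{pL'},
\end{equation}
where both factors are read as $0$ if $M=0$. Both paths have maximum $M$, and at a
ladder index their running maxima grow by at most $q$ and $p$, respectively. Hence
both factors lie in $[0,1]$.

\begin{theorem}\label{exact}
Let $I$ be uniformly distributed on $\{1,\ldots,N\}$ and independent of the
samples. Then for all $n,m\ge1$ and every $f:[0,1]\times\mathbb{R}\to\mathbb{R}$,
\begin{equation}\label{identity}
 \EE\big[W f(R/N,\xi_R)\big]=\EE\big[(\xi_I^+)^2f(I/N,\xi_I)\big].
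\end{equation}
\end{theorem}

\begin{proof}
It suffices to show that
\begin{equation}\label{cond}
 \EE\big[W1_{\{R=r\}}\,\big|\,S_r\big]=\frac{(\xi_r^+)^2}{N},\qquad 1\le r\le N,
\end{equation}
for then we can multiply by $f(r/N,\xi_r)$, take expectations and sum over $r$. On
$\{S_r\le0\}$ both sides vanish, since there $R=r$ forces $M=0$.

So condition on $S_r=x>0$, which entails $r<N$. The vectors
\[
 u:=(e_1,\ldots,e_r)\quad\text{and}\quad v:=(-e_N,\ldots,-e_{r+1})
\]
are the initial steps of the path and of the reversed path, and each has sum $x$.
Now $R=r$ means that $S_i<x$ for $i<r$ and $S_i\le x$ for $i>r$. Equivalently, $r$
is a strict ladder index of $u$ and $N-r$ is a weak ladder index of $v$. In that
case $M=x$, the path has no strict ladder index after $r$, and the reversed path has
no weak ladder index after $N-r$. Therefore
\[
 W1_{\{R=r\}}=\frac{x^2}{pq}\,w(u)\,w'(v).
\]
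Shifting $u$ and $v$ cyclically, each by any fixed amount, preserves the conditional
law of $(u,v)$. We average over all $r(N-r)$ pairs of shifts. By Proposition
\ref{Feller} the left side of (\ref{cond}) then equals $x^2/(pq\,r(N-r))$, which is
$\xi_r^2/N$.
\end{proof}

\begin{example}
Let $n=1$ and $m=2$. The equally likely orderings $XYY$, $YXY$, $YYX$ give
$(R,W)=(1,1)$, $(2,\frac12)$, $(3,0)$. Both sides of (\ref{identity}) are equal to
$\frac13f(\frac13,\sqrt3)+\frac16f(\frac23,\frac{\sqrt3}{2})$.
\end{example}

\section{Asymptotic null-distribution}
All limits below are taken along an arbitrary sequence of sample sizes with
$\min\{n,m\}\to\infty$; the ratio $n/N$ need not converge. Since
$\sigma^2\ge\min\{n,m\}/2$, we have $\sigma\to\infty$. We use the normal
approximation of the hypergeometric distribution: for non-random indices $r=r(n,m)$,
\begin{equation}\label{clt}
 \sigma^2\,\frac rN\Big(1-\frac rN\Big)\to\infty\quad\Longrightarrow\quad\xi_r\dto N(0,1).
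\end{equation}
This classical consequence of Stirling's formula is stated in the above form in
Theorem 2.1 of Lahiri, Chatterjee and Maiti \cite{Lahiri}.

\begin{theorem}\label{main}
If $H_0$ holds and $\min\{n,m\}\to\infty$, then
\[
 \big(R_{nm}/N,\ \sqrt{nmN}\,T_{nm}\big)\dto(U,Z),
\]
where $U$ is uniform on $(0,1)$ and $Z$ is an independent Maxwell-Boltzmann
variable. In particular, (\ref{limit}) holds.
\end{theorem}

\begin{proof}
Let $\xi\sim N(0,1)$, $U$ and the samples be independent, and take
$I=\lceil NU\rceil$. Conditioning on $U$ and applying (\ref{clt}) gives
\begin{equation}\label{mixed}
 (I/N,\xi_I)\dto(U,\xi).
\end{equation}
The hypergeometric variance formula shows that $\EE\xi_r^2=N/(N-1)$ for $r<N$,
whence $\EE\xi_I^2=1=\EE\xi^2$. Together with (\ref{mixed}) this makes the variables
$\xi_I^2$ uniformly integrable \cite[Theorem 3.6]{Billingsley}. For bounded
continuous $f$ the right side of (\ref{identity}) therefore converges to
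\[
 \EE\big[(\xi^+)^2f(U,\xi)\big]=\int_0^1\!\!\int_0^\infty f(t,x)\,x^2\varphi(x)\,dx\,dt
 =\tfrac12\,\EE f(U,Z).
\]
As to the left side, Lemma \ref{constant} in the appendix provides numbers $c_{nm}$
with $\EE|W-c_{nm}|\to0$. Thus
\[
 c_{nm}\,\EE f(R/N,\xi_R)\rightarrow\tfrac12\,\EE f(U,Z).
\]
The choice $f=1$ shows that $c_{nm}\to\frac12$. Hence $\EE f(R/N,\xi_R)\to\EE f(U,Z)$
for every bounded continuous $f$. By (\ref{rep}) this is the asserted convergence,
and (\ref{limit}) follows because $Z$ has no atoms.
\end{proof}

\section{Appendix}
For completeness we first prove Feller's lemma. Then we show that $M$ is large
(Lemma \ref{large}) and conclude that $W$ is nearly constant (Lemma \ref{constant}).
The only result of section 3 that enters here is (\ref{mixed}).

\begin{proof}[Proof of Proposition \ref{Feller}]
Extend $u$ periodically to $\mathbb{Z}$, and its partial sums by $s_{j+r}=s_j+s_r$.
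The set
\[
 A:=\{j\in\mathbb{Z}:s_j>s_i\text{ for all }i<j\}
\]
has period $r$ and contains the smallest $j\in\mathbb{Z}$ with $s_j>0$. So it has
$k\ge1$ points in each period. As $s_{i-r}<s_i$, it is enough to test $j-r\le i<j$ in
the definition of $A$. Thus $r$ is a strict ladder index of the shift
$(u_{j+1},\ldots,u_{j+r})$ if and only if $j+r\in A$, that is, $j\in A$. For such $j$
the strict ladder indices of the shift are the $k$ numbers $l\in\{1,\ldots,r\}$ with
$j+l\in A$. Hence $w=1/k$ at $k$ of the shifts and $w=0$ at the others. For $w'$
replace $>$ by $\ge$ in the definition of $A$.
\end{proof}

\begin{lemma}\label{large}
$\PP(M\le\sqrt\sigma)\to0$.
\end{lemma}

\begin{proof}
Extend $(S_r)$ with period $N$. For each $i$ the shifted path
$(S_{i+r}-S_i)_{0\le r\le N}$ is distributed as the original one and has maximum
$M-S_i$. So the number $V$ of indices $i\in\{1,\ldots,N\}$ with $M-S_i\le\sqrt\sigma$
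has mean $N\,\PP(M\le\sqrt\sigma)$. Any two such indices $i,j$ satisfy
$|S_j-S_i|\le\sqrt\sigma$, whence
\[
 \PP(M\le\sqrt\sigma)^2\le\frac{\EE V^2}{N^2}
 \le\frac1{N^2}\sum_{i,r=1}^N\PP\big(|S_{i+r}-S_i|\le\sqrt\sigma\big)
 =\PP\big(|S_I|/\sigma\le\sigma^{-1/2}\big).
\]
By (\ref{mixed}), $S_I/\sigma\dto\sqrt{U(1-U)}\,\xi$. This limit has no atom at $0$,
so the last probability tends to zero.
\end{proof}

\begin{lemma}\label{constant}
There are numbers $c_{nm}\in[0,1]$ such that $\EE|W-c_{nm}|\to0$.
\end{lemma}

\begin{proof}
Under an auxiliary measure $\QQ$ let $e_1,e_2,\ldots$ be i.i.d., equal to $q$ with
probability $p$ and to $-p$ with probability $q$. Our path has the law of the first
$N$ steps of this walk given $S_N=0$, and by Stirling's formula
\[
 \QQ(S_N=0)=\binom Nn p^nq^m\sim\frac1{\sqrt{2\pi}\,\sigma}.
\]
The walk is centered and non-degenerate, hence almost surely unbounded above
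\cite[Section XII.2]{Feller}. Let $h_k$ be its value at the $k$-th strict ladder
index. Since the walk starts afresh at each ladder index, $h_k/(qk)$ is the average of
$k$ i.i.d.\ variables with values in $[0,1]$. If $\mu=\mu_{nm}$ denotes their mean,
then Hoeffding's inequality \cite[Theorem 1]{Hoeffding} states that
\[
 \QQ\big(|h_k/(qk)-\mu|>\varepsilon\big)\le2e^{-2k\varepsilon^2}
 \quad\text{for all }k\ge1\text{ and }\varepsilon>0.
\]
On $\{M>0\}$ we have $M=h_L$ and $L\ge M$. Therefore, for each $\varepsilon>0$,
\[
 \PP\Big(\Big|\frac{M}{qL}-\mu\Big|>\varepsilon\Big)
 \le\PP(M\le\sqrt\sigma)+\frac1{\QQ(S_N=0)}\sum_{k>\sqrt\sigma}2e^{-2k\varepsilon^2}.
\]
The first summand tends to zero by Lemma \ref{large}, and so does the second, being
$O(\sigma e^{-2\varepsilon^2\sqrt\sigma})$.

The steps of the reversed path form a uniformly random arrangement of $m$ steps $p$
and $n$ steps $-q$, and its maximum is again $M$. The same argument, with the two
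samples interchanged and with weak ladder indices, gives numbers $\mu'\in[0,1]$ such
that $M/(pL')-\mu'\to0$ in probability. Since the factors in (\ref{weight}) lie in
$[0,1]$, the assertion holds with $c_{nm}:=\mu\mu'$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Alili} L. Alili and R. A. Doney, \emph{Wiener-Hopf factorization revisited
and some applications}, Stochastics Stochastics Rep. \textbf{66} (1999), 87--102.

\bibitem{Billingsley} P. Billingsley, \emph{Convergence of Probability Measures},
2nd ed., New York: Wiley, 1999.

\bibitem{Caravenna} F. Caravenna, \emph{A local limit theorem for random walks
conditioned to stay positive}, Probab. Theory Related Fields \textbf{133} (2005),
508--530.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol. II, 2nd ed., New York: Wiley, 1971.

\bibitem{Ferger18} D. Ferger, \emph{On the supremum of a Brownian bridge standardized
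by its maximizing point with applications to statistics}, Statist. Probab. Lett.
\textbf{134} (2018), 63--69.

\bibitem{Ferger23} D. Ferger, \emph{Exact and asymptotic goodness-of-fit tests based
on the maximum and its location of the empirical process}, Braz. J. Probab. Stat.
\textbf{37} (2023), 140--154.

\bibitem{Ferger25} D. Ferger, \emph{On a transform of the Vincze-statistic and its
exact and asymptotic distribution}, arXiv:2509.00452 (2025).

\bibitem{Hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded
random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{Lahiri} S. N. Lahiri, A. Chatterjee and T. Maiti, \emph{Normal approximation
to the hypergeometric distribution in nonstandard cases and a sub-Gaussian
Berry-Esseen theorem}, J. Statist. Plann. Inference \textbf{137} (2007), 3570--3590.
[Theorem numbering as in the preprint arXiv:math/0602276.]

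\bibitem{Saran} J. Saran and K. Sen, \emph{On the distributions of $R^+_{mn}(j)$ and
$(D^+_{mn},R^+_{mn}(j))$}, Apl. Mat. \textbf{27} (1982), 417--425.

\bibitem{Steck} G. P. Steck and G. J. Simmons, \emph{On the distributions of
$R^+_{mn}$ and $(D^+_{mn},R^+_{mn})$}, Studia Sci. Math. Hungar. \textbf{8} (1973),
79--89.

\bibitem{Vervaat} W. Vervaat, \emph{A relation between Brownian bridge and Brownian
excursion}, Ann. Probab. \textbf{7} (1979), 143--149.

\bibitem{Vincze} I. Vincze, \emph{Einige zweidimensionale Verteilungs- und
Grenzverteilungss\"atze in der Theorie der geordneten Stichproben}, Publ. Math. Inst.
Hungar. Acad. Sci. \textbf{2} (1957), 183--209.

\end{thebibliography}
\end{document}
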